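\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{{\bf x}}
\newcommand{\n}{{\bf n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calB}{{\mathcal B}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\Db}{\overline{D}}
\newcommand{\gb}{\overline{\gamma}}
\newcommand{\bb}{\overline{\beta}}

\begin{document}

\title{The disc is the weakest convex synapse of given area in the 2D interfacial diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strength of a synapse depends on how many receptors it collects from the surrounding membrane. In the interfacial diffusion model, a synapse is a region with its own diffusivity and rate of endocytosis, enclosed by a semi-permeable interface. In this paper we determine how its shape constrains the steady-state number of receptors. We first prove that, in an unbounded flat membrane, the disc uniquely minimizes this number among convex synapses of given area. The result holds for all nondegenerate parameter values and in every dimension $d\geq 2$. At finite permeability, the excess over the disc is at least proportional to the isoperimetric deficit when the latter is small. We also show that the hypothesis of convexity cannot be dropped: at finite permeability a folded interface shields the interior, and a planar star-shaped synapse of given area can be almost empty. For arbitrary Lipschitz shapes we obtain a lower bound in terms of area and perimeter, which is optimal whenever the allowed perimeter is an odd multiple of that of the disc. Finally, we extend the comparison for convex synapses to closed, positively curved membranes.
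\end{abstract}

\section{Introduction}

Neurotransmitter receptors move continually between the postsynaptic density, the extrasynaptic membrane and intracellular pools, so that synaptic strength reflects a balance of fluxes \cite{Meier,Choquet}. Bressloff \cite{Bressloff} has described this balance for inhibitory synapses by a two-dimensional (2D) interfacial diffusion model. Receptors are inserted outside the synapse, diffuse and are internalized at different rates on the two sides of its boundary, and cross that boundary according to a Kedem--Katchalsky law \cite{KK}. The limit of infinite permeability gives the interface conditions for a molecule entering a phase separated condensate \cite{Bo}. One motivation for a 2D model is that it can represent the geometry of a synapse. However, the solutions in Ref.~\cite{Bressloff} are for discs, whereas real synapses can be elongated, perforated or horseshoe-shaped \cite{Santuy}, and are subdivided into nanodomains \cite{Crosby}. This raises the question of what the circular solution says about other shapes.

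For problems posed on one side of a boundary, there is a well developed theory in which the ball is extremal among all sets of given volume. Examples include capacity and torsion \cite{PS}, uptake by a catalyst pellet \cite{Luss}, and the principal eigenvalue and torsion with Robin conditions \cite{Bossel,Daners,BG,ANT}. A closely related result is that concentric balls are optimal for an insulated body that loses heat through a Robin boundary \cite{BNNT}. In all of these problems the state on the far side of the boundary is prescribed. The same is true in studies of partially reactive targets of general shape \cite{GM}. For two media in perfect contact, the optimality of radial configurations can depend on the parameters \cite{Cavallina,CV}. A semi-permeable interface is different again, since it couples two unknown concentrations through their jump. We are not aware of an earlier sharp comparison at fixed area for this problem.

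In this paper we prove that, in an unbounded flat membrane, every convex synapse holds at least as many receptors at steady state as the disc of the same area, whatever the parameters. We also prove that this statement is false for general shapes at every finite permeability. The reason is that an interface has a resistance but no thickness, so thin folds add resistance at almost no cost in area. Consequently, no symmetrization argument that applies to all sets can establish the convex case. We instead cut the membrane into straight half-lines, each carrying the same share of the synapse. A half-line leaves a convex synapse only once, and this is the property that the proof needs. The construction belongs to the localization, or needle decomposition, method \cite{PW60,GrM,LS,Klartag,CM}. Half-infinite needles have previously been used for the classical isoperimetric problem by Cavalletti and Manini \cite{CMa}. Combining the construction with a new one-dimensional inequality for layered media, we also find how much shielding a given amount of interface can provide.

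The paper is organized as follows. In section 2 we express the number of receptors as a conductance and state the results for flat membranes. In section 3 we carry out the reduction to half-lines and prove the general lower bound. Section 4 treats uniqueness and stability for convex synapses, and section 5 contains the shielding constructions. In section 6 we consider curved membranes. The half-lines themselves are constructed in the appendix.

\section{Interfacial diffusion model}

We work in $\R^d$, $d\geq2$, with $d=2$ corresponding to a membrane. A \emph{synapse} is a nonempty bounded open set $\calU$ with Lipschitz boundary. It may have several components. We set $\calU^c=\R^d\backslash\overline{\calU}$, $V=|\calU|$ and $P=|\partial\calU|$. The ball of volume $V$ centered at the origin is denoted by $\calB$, its radius by $R$ and its perimeter by $P_0$. The steady-state receptor concentrations satisfy \cite{Bressloff}
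\begin{subequations}\label{model}
\begin{align}
&D\nabla^2u_+-\gamma u_+=-\sigma,\quad \x\in\calU^c,\\
&\Db\nabla^2u_--\gb u_-=0,\quad \x\in\calU,\\
&D\nabla u_+\cdot\n=\Db\nabla u_-\cdot\n=\kappa\big((1-\alpha)u_+-\alpha u_-\big),\quad \x\in\partial\calU,
\end{align}
\end{subequations}
with $u_+\to\sigma/\gamma$ at infinity. Here $\n$ is the outward normal, $D,\Db$ are diffusivities, $\gamma,\gb$ are rates of endocytosis, and $\sigma$ is the rate of exocytosis. Throughout, these five parameters are positive, the directional bias satisfies $0<\alpha<1$, and the permeability satisfies $0<\kappa\leq\infty$. If $\kappa=\infty$, the last equality in (\ref{model}c) is replaced by $(1-\alpha)u_+=\alpha u_-$. The number of synaptic receptors is
\[
r^*(\calU)=r^*(\calU;\kappa)=\int_{\calU}u_-\,d\x .
\]

\subsection{Conductance of a synapse}

Introduce the rescalings
\[
u_+=\frac{\sigma}{\gamma}v_+,\qquad u_-=\frac{\sigma(1-\alpha)}{\gamma\alpha}v_-,
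\]
\[
a_+=\frac{D}{1-\alpha},\quad c_+=\frac{\gamma}{1-\alpha},\quad a_-=\frac{\Db}{\alpha},\quad c_-=\frac{\gb}{\alpha},
\]
and write $[v]=v_+-v_-$. Equations (\ref{model}) become
\begin{equation}\label{veq}
a_+\nabla^2v_+=c_+(v_+-1),\quad a_-\nabla^2v_-=c_-v_-,\quad a_\pm\nabla v_\pm\cdot\n=\kappa[v].
\end{equation}
These are the Euler--Lagrange equations of $E=E_-+E_++E_0$, where
\begin{align*}
E_-[v]&=\int_{\calU}\left(a_-|\nabla v_-|^2+c_-v_-^2\right)d\x,\qquad E_0[v]=\kappa\int_{\partial\calU}[v]^2dS,\\
E_+[v]&=\int_{\calU^c}\left(a_+|\nabla v_+|^2+c_+(1-v_+)^2\right)d\x .
\end{align*}
A pair $v=(v_-,v_+)$ is \emph{admissible} if $v_-\in H^1(\calU)$ and $1-v_+\in H^1(\calU^c)$. For $\kappa=\infty$ we also require $[v]=0$ on $\partial\calU$ and set $E_0=0$. The weak solution of (\ref{veq}) is the unique minimizer of $E$, and we call $\calC(\calU)=\min E$ the \emph{conductance}. Testing (\ref{veq}) with $v-1$ gives $\calC(\calU)=c_-\int_{\calU}v_-d\x$. Hence
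\begin{equation}\label{rC}
r^*(\calU)=\frac{\sigma(1-\alpha)}{\gamma\gb}\,\calC(\calU).
\end{equation}

We call a pair \emph{regular} if $v_\pm$ are Lipschitz functions from $\R^d$ to $[0,1]$, $v_+=1$ outside a bounded set, and $v_-=v_+$ in the case $\kappa=\infty$. Truncation to $[0,1]$ does not increase any part of the energy. By density of smooth functions, $\calC(\calU)$ is therefore the infimum of $E$ over regular pairs.

\subsection{The circularly symmetric solution}

Let $p(\rho)=|\Sp^{d-1}|\rho^{d-1}$ and $d\mu=p(\rho)d\rho$, so that $p(R)=P_0$ and $\mu((0,R))=V$. Let $z_\pm(\rho)$ be the radial solutions of $a_\pm\nabla^2z=c_\pm z$ such that $z_-$ is regular at the origin, $z_+$ decays at infinity, and the fluxes
\[
\psi_-=a_-pz_-',\qquad \psi_+=-a_+pz_+'
\]
equal one at $\rho=R$. Both solutions are positive, with $z_-'>0>z_+'$ for $\rho>0$. Moreover $\psi_\pm'=\mp c_\pm pz_\pm$. Setting $Z_\pm=z_\pm(R)$ and integrating by parts, we have
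\begin{equation}\label{Z}
Z_-=\int_0^R(a_-z_-'^2+c_-z_-^2)d\mu,\qquad Z_+=\int_R^\infty(a_+z_+'^2+c_+z_+^2)d\mu .
\end{equation}
Since $z_-$ is increasing, so is its mean over $(0,\rho)$ with respect to $\mu$. Thus
\begin{equation}\label{psi}
0\leq\psi_-(\rho)\leq\frac{\rho^d}{R^d}\leq\frac{p(\rho)}{P_0}\quad(\rho\leq R),\qquad 0\leq\psi_+(\rho)\leq1\quad(\rho\geq R).
\end{equation}
The solution for $\calB$ is $v^*_-=\calC(\calB)z_-$, $v^*_+=1-\calC(\calB)z_+$, where
\begin{equation}\label{ball}
\frac{1}{\calC(\calB)}=Z_-+Z_++\frac{1}{\kappa P_0}.
\end{equation}
That is, the interior, the exterior and the interface act as resistances in series. For $d=2$ this is the radial problem solved in Ref.~\cite{Bressloff}, and
\[
Z_-=\frac{\alpha\, I_0(\bb R)}{2\pi R\sqrt{\gb\Db}\,I_1(\bb R)},\qquad
Z_+=\frac{(1-\alpha)K_0(\beta R)}{2\pi R\sqrt{\gamma D}\,K_1(\beta R)},
\]
with $\beta=\sqrt{\gamma/D}$, $\bb=\sqrt{\gb/\Db}$, and $I_j,K_j$ modified Bessel functions.

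\subsection{Statement of results}

\begin{theorem}\label{convex}
Let $\calU\subset\R^d$ be a convex synapse.

\noindent(i) We have $r^*(\calU)\geq r^*(\calB)$, with equality if and only if $\calU$ is a ball.

\noindent(ii) If $\kappa<\infty$, there is $c>0$, depending only on $d$, $V$ and the model parameters, such that
\[
\frac{r^*(\calU)}{r^*(\calB)}\geq1+c\min\left\{\frac{P}{P_0}-1,\,1\right\}.
\]

\noindent(iii) If $d=2$, then $r^*(\calU)/r^*(\calB)\leq(P/P_0)^2$.
\end{theorem}

\begin{theorem}\label{general}
Let $\calU\subset\R^d$ be any synapse, and suppose that every straight line meets $\calU$ in at most $k$ intervals, $1\leq k\leq\infty$. Then
\[
r^*(\calU;\kappa)\geq r^*(\calB;\kappa/\chi),\qquad \chi=\min\left\{2k-1,\frac{P}{P_0}\right\}.
\]
In particular, if $\kappa=\infty$ then the ball minimizes $r^*$ among all synapses of volume $V$.
\end{theorem}

\begin{theorem}\label{shield}
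Let $\kappa<\infty$.

\noindent(i) For every odd positive integer $m$,
\[
\inf\{r^*(\calU;\kappa):\ |\calU|=V,\ |\partial\calU|\leq mP_0\}=r^*(\calB;\kappa/m).
\]

\noindent(ii) If $d=2$, the infimum of $r^*$ over star-shaped synapses of area $V$ is zero.
\end{theorem}

We record some consequences before turning to the proofs.
\medskip

\noindent(a) The circular formula estimates the strength of every convex planar synapse, with an error that is bounded independently of the kinetic parameters:
\begin{equation}\label{sandwich}
1\leq\frac{r^*(\calU)}{r^*(\calB)}\leq\frac{P^2}{4\pi V}.
\end{equation}
For an ellipse of aspect ratio two, the right-hand side is less than $1.19$. The upper bound also shows that the linear dependence on $P/P_0-1$ in Theorem \ref{convex}(ii) is optimal in 2D.
\medskip

\noindent(b) The ball is a minimizer among all shapes if and only if $\kappa=\infty$. For $\kappa<\infty$, Theorem \ref{shield}(i) and equation (\ref{ball}) show that the infimum of $r^*$ over synapses of volume $V$ and perimeter at most $P$ is asymptotic to $\sigma(1-\alpha)\kappa P_0^2/(\gamma\gb P)$ as $P\to\infty$.
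\medskip

\noindent(c) If $\calU$ consists of $N$ convex synapses, we can take $k=N$. Whatever their sizes and positions, together they hold at least $r^*(\calB;\kappa/(2N-1))$ receptors.
\medskip

\noindent(d) The mean first passage time $T(\x)$ for internalization satisfies the backward equations derived in Ref.~\cite{Bressloff}. In our notation these are $D\nabla^2T-\gamma T=-1$ in $\calU^c$ and $\Db\nabla^2T-\gb T=-1$ in $\calU$, with the interface conditions in (\ref{veq}). Their bounded solution is $T=\gb^{-1}-(\gb^{-1}-\gamma^{-1})v$. Hence, if $\gb<\gamma$, the ball uniquely maximizes the mean surface lifetime of a receptor started uniformly in the synapse, among convex synapses of volume $V$.

\section{Reduction to half-lines}

\subsection{Polar coordinates adapted to a synapse}

We call $A\subset(0,\infty)$ \emph{layered} if it is a bounded union of open intervals with disjoint closures, whose endpoints can accumulate only at zero. The set of positive endpoints is denoted by $\partial A$, and $A^c=(0,\infty)\backslash\overline A$. Let $d\omega$ be the uniform probability measure on $\Sp^{d-1}$. The following lemma is proved in the appendix. For $\calU=\calB$, one can take $\Psi(\rho,\omega)=\rho\omega$.

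\begin{lemma}\label{rays}
For every synapse $\calU$ there is a measurable map $\Psi:(0,\infty)\times\Sp^{d-1}\to\R^d$ with the following properties.

\noindent(i) For almost every $\omega$, the map $\Psi(\cdot,\omega)$ is an increasing, $1$-Lipschitz parameterization of a half-line with direction $\omega$.

\noindent(ii) For every Borel function $G\geq0$,
\[
\int\!\!\int G(\Psi(\rho,\omega))\,d\mu(\rho)\,d\omega\leq\int_{\R^d}G\,d\x .
\]

\noindent(iii) For almost every $\omega$, the set $\{\rho:\Psi(\rho,\omega)\in\calU\}$ has infimum zero and $\mu$-measure $V$.

\noindent(iv) For almost every $\omega$, this set agrees up to a null set with a layered set $A_\omega$. For every continuous $G\geq0$,
\[
\int\sum_{\rho\in\partial A_\omega}p(\rho)G(\Psi(\rho,\omega))\,d\omega\leq\int_{\partial\calU}G\,dS .
\]
\end{lemma}

Given a layered set $A$ and a pair $f=(f_-,f_+)$ of functions of $\rho$, define
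\begin{align*}
e_-&=\int_A(a_-f_-'^2+c_-f_-^2)d\mu,\qquad e_0=\kappa\sum_{\rho\in\partial A}p(\rho)[f](\rho)^2,\\
e_+&=\int_{A^c}\left(a_+f_+'^2+c_+(1-f_+)^2\right)d\mu ,
\end{align*}
with $e_0=0$ if $\kappa=\infty$. For a regular pair $v$, let $e_i(\omega)$ denote these quantities for $A=A_\omega$ and $f_\pm=v_\pm(\Psi(\cdot,\omega))$. By (ii), the preimage under $\Psi$ of a null set is null. The chain rule and (i) then give $|f_\pm'|\leq|\nabla v_\pm|\circ\Psi$ almost everywhere. It follows from (ii) and (iv) that
\begin{equation}\label{transfer}
\int e_i(\omega)d\omega\leq E_i[v],\qquad i\in\{-,+,0\}.
\end{equation}

If $\calU$ is convex, then (iii) forces $A_\omega=(0,R)$. Each $f$ is thus a radial trial pair for $\calB$, so $e_-+e_++e_0\geq\calC(\calB)$, and (\ref{transfer}) already yields $\calC(\calU)\geq\calC(\calB)$. For general shapes the two media alternate along a half-line, and we need a further estimate.

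\subsection{An inequality for layered media}

The next lemma compares an arbitrary arrangement of layers with the bulk resistances $Z_\pm$ of the ball. As in the one-phase Robin theory \cite{Bossel,Daners}, we transplant the radial solution to level sets. The new point is that the two media are rearranged separately and then coupled through the product $\psi_-\psi_+$. Set
\[
\nu(\rho)=\min\{1,p(\rho)/P_0\}.
\]

\begin{lemma}\label{layers}
Let $A$ be layered with $\mu(A)=V$. Let $f_\pm:(0,\infty)\to[0,1]$ be Lipschitz, with $f_+=1$ for large $\rho$. Then
\begin{equation}\label{oneD}
1\leq\sqrt{Z_-e_-}+\sqrt{Z_+e_+}+\sum_{\rho\in\partial A}\nu(\rho)\,|[f](\rho)| .
\end{equation}
\end{lemma}

\begin{proof}
For $0<t<1$, let $S_-=A\cap\{f_-<t\}$ and $S_+=A^c\cap\{f_+<t\}$. Define radii $\xi_-(t)\leq R\leq\xi_+(t)$ by
\[
\mu((0,\xi_-))=\mu(S_-),\qquad \mu((R,\xi_+))=\mu(S_+).
\]
Suppose that $\xi_->0$, and let $b=\sup(S_-\cup S_+)\in(0,\infty)$. Comparing measures gives
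\[
b^d\geq\xi_-^d+\xi_+^d-R^d\geq\xi_-^d\xi_+^d/R^d,
\]
where the second inequality is equivalent to $(R^d-\xi_-^d)(\xi_+^d-R^d)\geq0$. Thus $p(b)\geq p(\xi_-)p(\xi_+)/P_0\geq p(\xi_-)$. Together with (\ref{psi}), this implies
\begin{equation}\label{three}
\psi_-(\xi_-)\psi_+(\xi_+)\leq\min\left\{a_-z_-'(\xi_-)p(b),\ a_+|z_+'(\xi_+)|p(b),\ \nu(b)\right\}.
\end{equation}

By continuity of $f_\pm$, the point $b$ belongs to one of the sets
\[
L_-(t)=A\cap\{f_-=t\},\qquad L_+(t)=A^c\cap\{f_+=t\},
\]
\[
L_0(t)=\partial A\cap\{\min(f_-,f_+)\leq t\leq\max(f_-,f_+)\}.
\]
We use the corresponding bound in (\ref{three}), together with the inequality $1\leq(1-x)+(1-y)+xy$ for $x,y\in[0,1]$. This gives
\begin{align}
1\leq{}&\Big(1-\psi_-(\xi_-)+a_-z_-'(\xi_-)\sum_{L_-(t)}p\Big)\nonumber\\
&+\Big(1-\psi_+(\xi_+)+a_+|z_+'(\xi_+)|\sum_{L_+(t)}p\Big)+\sum_{L_0(t)}\nu .\label{level}
\end{align}
The inequality also holds if $\xi_-=0$, because $\psi_-(0)=0$.

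We now integrate (\ref{level}) over $0<t<1$. The last sum yields the last term in (\ref{oneD}). Since $1-\psi_-(\xi)=\int_\xi^Rc_-z_-d\mu$, Fubini's theorem and the coarea formula show that the first bracket yields
\begin{equation}\label{bracket}
\int_0^Rc_-z_-f^\#d\mu+\int_{A\cap\{f_-'\neq0\}}a_-z_-'(\xi_-(f_-))\,|f_-'|\,d\mu .
\end{equation}
Here $f^\#(\rho)=|\{t\in(0,1):\xi_-(t)<\rho\}|$ is the increasing rearrangement of $f_-|_A$ on $(0,R)$, so it has the same $L^2(\mu)$ norm. The image under $f_-$ of $\mu$ restricted to $A\cap\{f_-'\neq0\}$ has no atoms. A distribution function sends the nonatomic part of its measure to a measure bounded by Lebesgue measure. Hence the image of this restricted measure under $\xi_-\circ f_-$ is bounded by $\mu|_{(0,R)}$. By the Cauchy--Schwarz inequality and (\ref{Z}), the expression (\ref{bracket}) is at most $\sqrt{Z_-e_-}$.

For the second bracket, we have $1-\psi_+(\xi)=\int_R^\xi c_+z_+d\mu$, and $|\{t:\xi_+(t)>\rho\}|$ is the decreasing rearrangement of $(1-f_+)|_{A^c}$ on $(R,\infty)$. The same argument bounds its integral by $\sqrt{Z_+e_+}$.
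\end{proof}

\subsection{Proof of Theorem \ref{general}}

Let $v$ be a regular pair and set $N(\omega)=\sum_{\partial A_\omega}\nu$. Since $\nu^2/p\leq\nu/P_0$, the last term in (\ref{oneD}) is at most $\sqrt{e_0N/(\kappa P_0)}$. (It vanishes if $\kappa=\infty$.) Another application of the Cauchy--Schwarz inequality gives
\[
e_-(\omega)+e_+(\omega)+e_0(\omega)\geq\left(Z_-+Z_++\frac{N(\omega)}{\kappa P_0}\right)^{-1}.
\]
Lemma \ref{rays}(iv) with $G=1$ shows that $\int N\,d\omega\leq P/P_0$. If $k<\infty$, then $A_\omega$ consists of at most $k$ intervals, the first of which begins at zero, so $N(\omega)\leq2k-1$. Thus $\int N\,d\omega\leq\chi$. From (\ref{transfer}) and Jensen's inequality,
\[
E[v]\geq\left(Z_-+Z_++\frac{\chi}{\kappa P_0}\right)^{-1}.
\]
Taking the infimum over $v$ and using (\ref{rC}) and (\ref{ball}) completes the proof. \qed
\medskip

We will also need the average of (\ref{oneD}) itself. Using (\ref{transfer}), concavity of the square root, and Lemma \ref{rays}(iv) with $G=|[v]|$, we obtain
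\begin{equation}\label{trace}
1\leq\sqrt{Z_-E_-[v]}+\sqrt{Z_+E_+[v]}+\frac{1}{P_0}\int_{\partial\calU}|[v]|\,dS .
\end{equation}
By truncation and density, this holds for every admissible pair.

\section{Convex synapses}

In this section we complete the proof of Theorem \ref{convex}.

\subsection{The case of equality}

Suppose that $\calU$ is convex and $\calC(\calU)=\calC(\calB)$. Let $v$ be the minimizer and $v^j$ a minimizing sequence of regular pairs. Since the energy is quadratic and coercive, $v_-^j\to v_-$ in $H^1(\calU)$. Set $f^j=v^j_-\circ\Psi$.

The map $\Psi$ sends $d\mu\,d\omega$ on $(0,R)\times\Sp^{d-1}$ to Lebesgue measure on $\calU$. Indeed, the image is bounded by that measure and has the same mass. On each half-line, the excess of the energy over $\calC(\calB)$ is the quadratic part of the energy evaluated on the difference from $v^*$. Retaining only the interior terms, together with the interior loss in (\ref{transfer}), we find that
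\begin{align*}
E[v^j]-\calC(\calB)\geq\int\!\!\int_0^R\Big\{&a_-\left(|\nabla v^j_-|^2\circ\Psi-|\partial_\rho f^j|^2\right)\\
&+a_-\left(\partial_\rho f^j-(v_-^*)'\right)^2+c_-(f^j-v^*_-)^2\Big\}d\mu\,d\omega .
\end{align*}
All three terms are nonnegative, and the left-hand side tends to zero. Hence
\begin{equation}\label{equal}
v_-\circ\Psi=v_-^*(\rho),\qquad |\nabla v_-|\circ\Psi=(v_-^*)'(\rho)
\end{equation}
for almost every $(\rho,\omega)$ with $\rho<R$.

Define $\varrho(\x)$ on $\calU$ by $v_-=v_-^*(\varrho)$. Then $0<\varrho<R$ almost everywhere, and $\varrho$ is smooth on a small ball where these inequalities hold. On that ball (\ref{equal}) gives $|\nabla\varrho|=1$. Comparing the differential equations for $v_-$ and $v_-^*$ then gives $\nabla^2\varrho=(d-1)/\varrho$. Thus $Q=\varrho^2/2$ satisfies
\[
|\nabla Q|^2=2Q,\qquad \nabla^2Q=d .
\]
Taking the Laplacian of the first equation shows that the Hessian $H$ of $Q$ has $|H|^2=d$. Since its trace is $d$, we have $|H-I|^2=0$. It follows that $Q=|\x-\x_0|^2/2$ for some $\x_0$, the additive constant being fixed by the first equation.

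Both $v_-$ and $v_-^*(|\x-\x_0|)$ are real analytic, so they agree throughout the connected set $\calU$. Therefore $|\x-\x_0|<R$ almost everywhere in $\calU$. As $\calU$ is open, convex and of volume $V$, it is the ball of radius $R$ about $\x_0$. This proves part (i).

\subsection{Stability}

Let $\kappa<\infty$, and suppose that part (ii) fails. Then there are convex synapses $\calU_j$ of volume $V$, with $\epsilon_j=|\partial\calU_j|/P_0-1>0$, such that
\begin{equation}\label{contra}
0\leq\calC(\calU_j)/\calC(\calB)-1=o(\min\{\epsilon_j,1\}).
\end{equation}

\noindent\emph{Step 1: convergence to a ball.} Suppose that the diameters tend to infinity along a subsequence. By convexity, the minimal widths then tend to zero. We bound the energy from below by keeping only derivatives in the direction ${\bf e}$ of minimal width, and by inserting the factor $|\n\cdot{\bf e}|$ in $E_0$. The problem decouples into parallel lines. A line meeting $\calU_j$ in a chord of length $\ell$ contributes at least the one-dimensional conductance
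\[
2\left(\frac{\coth(\bb\ell/2)}{\sqrt{a_-c_-}}+\frac{1}{\sqrt{a_+c_+}}+\frac1\kappa\right)^{-1}=c_-\ell\,(1+O(\ell)).
\]
Hence $\liminf\calC(\calU_j)\geq c_-V$. But $\calC(\calB)=c_-\int_{\calB}v_-^*d\x<c_-V$, which contradicts (\ref{contra}).

The diameters are therefore bounded. After translating and passing to a subsequence, $\calU_j$ converges in the Hausdorff metric to a convex synapse $\calU$ of volume $V$ containing the origin. Map $\calU$ onto $\calU_j$ by rescaling each ray from the origin linearly. These maps of $\R^d$ are uniformly bi-Lipschitz. Their differentials tend to $I$ almost everywhere, and their surface Jacobians tend to one almost everywhere on $\partial\calU$, because the gradients of the convex gauge functions converge almost everywhere. The energies thus pull back to quadratic functionals on a fixed space, with uniformly bounded and coercive coefficients that converge almost everywhere. Their minima converge, so $\calC(\calU)=\calC(\calB)$. By part (i) we may assume that $\calU=\calB$. In particular, $\epsilon_j\to0$.
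\medskip

\noindent\emph{Step 2: the jump is almost constant.} By convexity, $|\x|\to R$ and $\n-\x/|\x|\to0$ uniformly on $\partial\calU_j$. For a pair $w$, set
\[
J_-w=a_-\nabla w_-\cdot\n-\kappa[w],\qquad J_+w=-a_+\nabla w_+\cdot\n+\kappa[w].
\]
If $w_\pm\in H^1$ satisfy $a_\pm\nabla^2w_\pm=c_\pm w_\pm$ and $J_\pm w\geq0$ weakly, then testing with the negative part shows that $w\geq0$.

Let $v$ be the minimizer for $\calU_j$. Regard $v^*$ and $\zeta=(z_-/Z_-,z_+/Z_+)$ as pairs on $\calU_j,\calU_j^c$ by means of their radial formulae. Then $J_\pm v=0$, while uniformly on $\partial\calU_j$,
\[
J_\pm v^*\to0,\qquad J_\pm\zeta\to\frac{1}{P_0Z_\pm}>0 .
\]
Applying the comparison principle to $\eta_j\zeta\pm(v-v^*)$, for suitable $\eta_j\to0$, gives $|v-v^*|\leq\eta_j\zeta$. Consequently
\begin{equation}\label{jump}
\|[v]-\delta\|_{L^\infty(\partial\calU_j)}\to0,\qquad \delta=\frac{\calC(\calB)}{\kappa P_0}\in(0,1).
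\end{equation}

\noindent\emph{Step 3: removing the constant part of the jump.} Let $g$ and $\overline g$ be the essential infimum and the mean of $[v]$ on $\partial\calU_j$. By (\ref{jump}), $\overline g-g\to0$ and $g<1$ for large $j$. The pair
\[
\left(\frac{v_-}{1-g},\ 1-\frac{1-v_+}{1-g}\right)
\]
has jump $([v]-g)/(1-g)\geq0$. Applying (\ref{trace}) to it gives
\[
1-g\leq\sqrt{Z_-E_-[v]}+\sqrt{Z_+E_+[v]}+(1+\epsilon_j)(\overline g-g).
\]
Since $\overline g^{\,2}\leq E_0[v]/(\kappa|\partial\calU_j|)$, the Cauchy--Schwarz inequality yields
\begin{align*}
\big(1-\epsilon_j(\overline g-g)\big)^2&\leq\calC(\calU_j)\left(Z_-+Z_++\frac{1}{\kappa P_0(1+\epsilon_j)}\right)\\
&=\frac{\calC(\calU_j)}{\calC(\calB)}\left(1-\frac{\delta\epsilon_j}{1+\epsilon_j}\right).
\end{align*}
Thus $\calC(\calU_j)/\calC(\calB)\geq1+\delta\epsilon_j-o(\epsilon_j)$. This contradicts (\ref{contra}) and proves part (ii). Note that the local coefficient $\delta$ is the fraction of the total resistance (\ref{ball}) that resides in the interface.

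\subsection{The upper bound in 2D}

Here we use the classical method of parallel curves \cite{PW61}. Let $\calB_1$ be the disc of radius $R_1=P/2\pi\geq R$, and let $w$ be its radial minimizer. With $s(\x)=\mathrm{dist}(\x,\partial\calU)$, take $v_\pm=w_\pm(R_1\pm s)$ as a trial pair for $\calU$.

The outer curve at distance $s$ has length $2\pi(R_1+s)$. The inner curve has length at most $2\pi(R_1-s)$, because the $s$-neighborhood of the convex set that it bounds lies in $\calU$. The coarea formula therefore gives $\calC(\calU)\leq\calC(\calB_1)$. Finally, dilating $v^*$ by $\lambda=R_1/R$ multiplies the gradient, interface and reaction terms by $1$, $\lambda$ and $\lambda^2$, respectively. Hence $\calC(\calB_1)\leq\lambda^2\calC(\calB)$, which proves part (iii). \qed

\section{Shielding by a folded interface}

Both constructions for Theorem \ref{shield} use the fact that dividing a jump into $m$ equal steps divides its energy by $m$.

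\subsection{Concentric folds}

The lower bound in part (i) follows from Theorem \ref{general}, and the case $m=1$ is attained by $\calB$. Let $m=2j+1\geq3$. For small $\eta>0$, define
\[
\calU_\eta=\{|\x|<R_\eta\}\,\backslash\,\bigcup_{i=1}^{j}\{R-i\eta-\eta^2\leq|\x|\leq R-i\eta\},
\]
where $R_\eta=R+O(\eta^2)$ is chosen so that $|\calU_\eta|=V$. The boundary consists of $m$ spheres, and all but one have radius at most $R-\eta$. Hence $|\partial\calU_\eta|<mP_0$ for small $\eta$.

Let $w$ be the minimizer for $\calB$ with permeability $\kappa/m$, and let $\delta$ be its jump. As a trial pair, take $w_-$ in the central core, $w_+$ for $|\x|>R_\eta$, and the constant $w_-(R)+i\delta/m$ in the $i$th of the $m-1$ intervening layers, counted outward. As $\eta\to0$, the bulk energy tends to that of $w$, and
\[
E_0\to\kappa\, mP_0(\delta/m)^2=(\kappa/m)P_0\delta^2 .
\]
This proves part (i). Since $\calU_\eta\to\calB$ in the Hausdorff metric, it also shows that the ball is not even a local minimizer in that metric when $\kappa<\infty$.

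\subsection{A star-shaped synapse}

Use polar coordinates $(\rho,\theta)$ in $\R^2$. Fix a large length $L$, an odd integer $m$, and small $\epsilon,\eta>0$. Let $\calU$ be the union of the disc $\{\rho<\epsilon\}$, the sector $\{\rho<L,\ |\theta|<\theta_0\}$, and the spikes
\begin{equation}\label{spikes}
\{\rho<L,\ \theta_0+(i-1)\eta<|\theta|<\theta_0+i\eta\},\qquad i=2,4,\ldots,m-1 .
\end{equation}
Choose $\theta_0$ so that $|\calU|=V$. Then $\theta_0\leq V/L^2$, and $\calU$ is a star-shaped Lipschitz domain.

For $1\leq i\leq m-1$, let the $i$th layer be the set given by the formula in (\ref{spikes}), restricted to $\rho>\epsilon$. Let $\lambda(\rho)\in[0,1]$ be a Lipschitz cutoff that equals one on $[2\epsilon,L-\epsilon]$ and vanishes at $\epsilon$ and $L$. Set
\[
v=\lambda\,\frac{i}{m}+(1-\lambda)1_{\calU^c}
\]
in the $i$th layer, and $v=1_{\calU^c}$ elsewhere. This function jumps only across $\partial\calU$, so it defines an admissible pair. Its bulk energy is confined to the layers and is $O(\eta)$. The jump has size at most one everywhere, and size $1/m$ on the $2m$ radial sides wherever $\lambda=1$. Therefore
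\[
\limsup_{\eta\to0}\calC(\calU)\leq\kappa\left(\frac{2L}{m}+4m\epsilon+\frac{2V}{L}+2\pi\epsilon\right).
\]
Letting $\epsilon\to0$, then $m\to\infty$, and finally $L\to\infty$ proves part (ii). \qed

\section{Synapses on a curved membrane}

Many inhibitory synapses lie on the soma, which is better represented by a closed surface than by a plane. Let $\Omega$ be a closed connected Riemannian manifold of dimension $d\geq2$ with Ricci curvature at least $(d-1)/L^2$. For a surface, this means Gaussian curvature at least $1/L^2$. We pose equations (\ref{model}) on $\Omega$ with the Laplace--Beltrami operator. The variational principle and equation (\ref{rC}) are unchanged. Let $\Sp_L$ be the round $d$-sphere of radius $L$.

\begin{theorem}\label{curved}
Let $\calU\subset\Omega$ be a Lipschitz open set with $\phi=|\calU|/|\Omega|\in(0,1)$, which contains every minimizing geodesic between two of its points. Let $\calB_L\subset\Sp_L$ be a spherical cap with the same volume fraction. Then, for the same model parameters,
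\[
\frac{r^*(\calU)}{|\Omega|}\geq\frac{r^*(\calB_L)}{|\Sp_L|}.
\]
\end{theorem}

We use two known results. A \emph{needle} is a probability measure on a minimizing geodesic whose density $w$ with respect to arclength is smooth and positive on an open interval, where $W=w^{1/(d-1)}$ satisfies $W''+W/L^2\leq0$.
\medskip

\noindent(a) Klartag's localization theorem \cite[Theorem 1.2]{Klartag}, applied to the nowhere vanishing function $1_{\calU}-\phi$, expresses the normalized volume of $\Omega$ as a mixture of needles, each of which gives mass $\phi$ to $\calU$.
\medskip

\noindent(b) Let $p_L$ be the probability density on $(0,\pi L)$ proportional to $\sin^{d-1}(\rho/L)$. The one-dimensional L\'evy--Gromov inequality \cite{CM} states that a needle has $w(\tau)\geq p_L(\rho)$ whenever its mass to the left of $\tau$ equals $\int_0^\rho p_L$. Equivalently, the increasing map that transports $p_L$ to $w$ is $1$-Lipschitz.

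\begin{proof}[Proof of Theorem \ref{curved}]
Let $v$ be a pair of Lipschitz functions on $\Omega$, equal if $\kappa=\infty$. Let $G$ be its bulk energy density, and let $G_0=\kappa[v]^2$ (zero if $\kappa=\infty$). Choose smooth $q_j\to1_{\calU}$ in $L^1$ with $\int|\nabla q_j|\to|\partial\calU|$. Then $\int G_0|\nabla q_j|\to E_0[v]$. After passing to a subsequence, $q_j\to1_{\calU}$ in $L^1$ on almost every needle. By Fatou's lemma, it suffices to show that on almost every needle
\begin{equation}\label{needle}
\int Gw\,d\tau+\liminf_{j\to\infty}\int G_0|\nabla q_j|w\,d\tau\geq\frac{\calC(\calB_L)}{|\Sp_L|}.
\end{equation}

The needle meets $\calU$ in an interval. By lower semicontinuity of the variation, the left-hand side of (\ref{needle}) is at least the one-dimensional energy of $v$ with weight $w$, including a term $G_0w$ at each endpoint of that interval in the interior of the needle.

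If the needle has positive masses $m_1,m_2$ on the two sides of the interval, cut it at the point that divides the mass of the interval in the ratio $m_1:m_2$. After normalization, each piece is a needle giving mass $\phi$ to $\calU$, and the original energy is a weighted mean of the two new energies. We may thus assume that the interval is an initial segment, reversing the orientation if necessary.

Composing $v$ with the transport map in (b) gives a radial trial pair for $\calB_L$. This operation preserves the reaction terms and, by (b), does not increase the gradient and interface terms. Inequality (\ref{needle}) follows.
\end{proof}

\section{Discussion}

We have shown that shape affects the strength of a semi-permeable synapse in two opposite ways. Deforming a disc at fixed area within the convex class always recruits receptors, by an amount limited by (\ref{sandwich}). On the other hand, additional interface that a receptor must cross in series can remove almost all of them. The second effect is absent for a condensate boundary with $\kappa=\infty$. Within the model, a synapse holding fewer receptors than the disc of the same area and parameters must therefore be nonconvex and have finite permeability. The extreme examples use arbitrarily thin folds. In a real membrane the available length of interface is limited, and Theorem \ref{general} then limits the shielding.

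Our results concern the linear model at steady state, and several questions remain open. First, for zero initial concentrations, the Laplace transform of the receptor number $r(t)$ is $r^*$ with $(\gamma,\gb,\sigma)$ replaced by $(\gamma+s,\gb+s,\sigma/s)$. Theorem \ref{convex}(i) thus compares the Laplace transforms for every $s>0$, but we do not know whether the comparison holds at each time. Second, saturation of the scaffold proteins destroys the identity (\ref{rC}), so a different argument would be needed in that regime. Finally, the folds of section 5.1 meet each line in at most $m$ intervals. Hence, for odd $k$, the factor $2k-1$ in Theorem \ref{general} cannot be replaced by anything smaller than $k$. We have not determined its optimal value for $k>1$.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We prove Lemma \ref{rays} by transporting the synapse optimally onto the sphere of directions.
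\medskip

\noindent\emph{The half-lines.} Apply Kantorovich duality \cite[Theorem 5.10]{Villani} to normalized Lebesgue measure on $\overline{\calU}$ and the measure $d\omega$, with cost $-\x\cdot\omega$. It provides a coupling of these measures and functions satisfying
\begin{equation}\label{dual}
\varphi(\x)=\max_{\omega\in\Sp^{d-1}}\big(\x\cdot\omega-h(\omega)\big),\qquad
h(\omega)=\max_{\x\in\overline{\calU}}\big(\x\cdot\omega-\varphi(\x)\big),
\end{equation}
such that $\varphi(\x)+h(\omega)=\x\cdot\omega$ almost surely under the coupling. The first formula defines a convex $1$-Lipschitz function on all of $\R^d$. It is differentiable exactly where the maximizing $\omega$ is unique, and then $\nabla\varphi=\omega$. Hence $\nabla\varphi$ sends Lebesgue measure on $\calU$ to $V\,d\omega$.

The set $\Gamma_\omega=\{\x\in\R^d:\varphi(\x)=\x\cdot\omega-h(\omega)\}$ is closed and nonempty. If $\x\in\Gamma_\omega$ and $s>0$, then for every $\omega'$,
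\[
(\x+s\omega)\cdot\omega'-h(\omega')\leq\varphi(\x)+s\,\omega\cdot\omega'\leq\varphi(\x)+s,
\]
with equality throughout exactly when $\omega'=\omega$. Thus $\x+s\omega$ belongs to $\Gamma_\omega$ and to no other $\Gamma_{\omega'}$.

By (\ref{dual}), $h$ is semiconvex on the sphere. Alexandrov's theorem \cite[Chapter 14]{Villani} gives a Borel set $\Sigma$ of full measure on which $h$ has a second-order expansion and its spherical gradient $\nabla h$ is differentiable. For $\omega\in\Sigma$, let $\lambda_1,\ldots,\lambda_{d-1}$ be the eigenvalues of the spherical Hessian of $h$. If $\x\in\Gamma_\omega$ and $\tau=\x\cdot\omega$, the first- and second-order conditions for the maximum in (\ref{dual}) are
\[
\x=F(\tau,\omega):=\nabla h(\omega)+\tau\omega,\qquad \tau+\lambda_i\geq0 .
\]
It follows that $\Gamma_\omega=\{F(\tau,\omega):\tau\geq\tau_0(\omega)\}$, where $\tau_0$ is a finite measurable function with $\tau_0+\lambda_i\geq0$. Moreover, $F$ is injective on ${\mathcal D}=\{\omega\in\Sigma,\ \tau>\tau_0(\omega)\}$, and $\nabla\varphi(F(\tau,\omega))=\omega$ there.
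\medskip

\noindent\emph{Their masses.} The Jacobian of $F$ on ${\mathcal D}$ is $\Lambda^{d-1}$, where
\[
\Lambda(\tau,\omega)=\prod_{i=1}^{d-1}(\tau+\lambda_i)^{1/(d-1)}.
\]
A set on which a map is differentiable is a countable union of sets on which it is Lipschitz. The area formula therefore applies \cite[3.1.8 and 3.2.5]{Federer}, and for Borel $G\geq0$,
\begin{equation}\label{area}
\int\!\!\int_{\tau_0}^\infty G(F)\,p(\Lambda)\,d\tau\,d\omega=\int_{F({\mathcal D})}G\,d\x .
\end{equation}
For the same reason, the endpoints $F(\tau_0(\omega),\omega)$ form a null set. Since $\nabla\varphi(\x)\in\Sigma$ for almost every $\x\in\calU$, the set $F({\mathcal D})$ covers almost all of $\calU$. Taking $G=1_{\calU}1_{\{\nabla\varphi\in\Theta\}}$ for an arbitrary Borel set $\Theta\subset\Sp^{d-1}$, we conclude that
\begin{equation}\label{mass}
\int_{\tau_0}^\infty1_{\calU}(F)\,p(\Lambda)\,d\tau=V\quad\mbox{for almost every }\omega .
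\end{equation}

\noindent\emph{The radial coordinate.} Fix such an $\omega$ and discard the part of the half-line before it first enters $\calU$. That is, set $\tau_1=\inf\{\tau>\tau_0:F(\tau,\omega)\in\calU\}$, which is measurable in $\omega$ because $\calU$ is open. For $\tau>\tau_1$, define $\rho(\tau)$ by
\[
\frac{\rho(\tau)^d}{d}=\int_{\tau_1}^\tau\Lambda^{d-1}d\tau' .
\]
The inequality of arithmetic and geometric means gives
\[
\partial_\tau\Lambda=\frac{\Lambda}{d-1}\sum_{i=1}^{d-1}\frac{1}{\tau+\lambda_i}\geq1 .
\]
Hence $\rho^d/d\leq\int_{\tau_1}^\tau\Lambda^{d-1}\partial_\tau\Lambda\,d\tau'\leq\Lambda^d/d$, so that $\rho'=(\Lambda/\rho)^{d-1}\geq1$. The inverse function $\tau(\rho)$ is thus defined on $(0,\infty)$, increasing and $1$-Lipschitz. Set $\Psi(\rho,\omega)=F(\tau(\rho),\omega)$. Since $p(\Lambda)d\tau=d\mu(\rho)$, properties (i)--(iii) follow from (\ref{area}) and (\ref{mass}).
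\medskip

\noindent\emph{The interface.} Let $q_j$ be mollifications of $1_{\calU}$. Then $q_j\to1_{\calU}$ in $L^1$, and $|\nabla q_j|$ is bounded by the mollified surface measure of $\partial\calU$. By (ii), we can pass to a subsequence such that $q_j\circ\Psi\to1_{\calU}\circ\Psi$ in $L^1(\mu)$ for almost every $\omega$.

For continuous $G\geq0$, let ${\mathcal V}_G(\omega)$ be the total variation of $1_{\calU}(\Psi(\cdot,\omega))$ on $(0,\infty)$ with the continuous weight $p\,G\circ\Psi$. Weighted variations are suprema over countably many test functions, so they are measurable in $\omega$ and lower semicontinuous under local $L^1$ convergence. Fatou's lemma, together with (i) and (ii), gives
\[
\int{\mathcal V}_G\,d\omega\leq\liminf_{j\to\infty}\int_{\R^d}G|\nabla q_j|\,d\x\leq\int_{\partial\calU}G\,dS .
\]
Taking $G=1$ shows that, for almost every $\omega$, the indicator has locally bounded variation on $(0,\infty)$. It therefore agrees almost everywhere with the indicator of a layered set $A_\omega$. For this set ${\mathcal V}_G=\sum_{\partial A_\omega}p\,G\circ\Psi$, which proves (iv). \qed

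\begin{thebibliography}{99}

\bibitem{Meier} J. Meier, C. Vannier, A. Serg\'e, A. Triller and D. Choquet. Fast and reversible trapping of surface glycine receptors by gephyrin. \emph{Nat. Neurosci.} {\bf 4} (2001) 253--260.

\bibitem{Choquet} D. Choquet and A. Triller. The dynamic synapse. \emph{Neuron} {\bf 80} (2013) 691--703.

\bibitem{Bressloff} P. C. Bressloff. 2D interfacial diffusion model of inhibitory synaptic receptor dynamics. arXiv preprint (December 2022).

\bibitem{KK} O. Kedem and A. Katchalsky. Thermodynamic analysis of the permeability of biological membranes to non-electrolytes. \emph{Biochim. Biophys. Acta} {\bf 27} (1958) 229--246.

\bibitem{Bo} S. Bo, L. Hubatsch, J. Bauermann, C. A. Weber and F. J\"ulicher. Stochastic dynamics of single molecules across phase boundaries. \emph{Phys. Rev. Research} {\bf 3} (2021) 043150.

\bibitem{Santuy} A. Santuy, J.-R. Rodr\'iguez, J. DeFelipe and A. Merch\'an-P\'erez. Study of the size and shape of synapses in the juvenile rat somatosensory cortex with 3D electron microscopy. \emph{eNeuro} {\bf 5} (2018).

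\bibitem{Crosby} K. C. Crosby et al. Nanoscale subsynaptic domains underlie the organization of the inhibitory synapse. \emph{Cell Rep.} {\bf 26} (2019) 3284--3297.

\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Isoperimetric Inequalities in Mathematical Physics}. Princeton University Press (1951).

\bibitem{Luss} D. Luss and N. R. Amundson. On a conjecture of Aris: proof and remarks. \emph{AIChE J.} {\bf 13} (1967) 759--763.

\bibitem{Bossel} M.-H. Bossel. Membranes \'elastiquement li\'ees: extension du th\'eor\`eme de Rayleigh--Faber--Krahn et de l'in\'egalit\'e de Cheeger. \emph{C. R. Acad. Sci. Paris S\'er. I} {\bf 302} (1986) 47--50.

\bibitem{Daners} D. Daners. A Faber--Krahn inequality for Robin problems in any space dimension. \emph{Math. Ann.} {\bf 335} (2006) 767--785.

\bibitem{BG} D. Bucur and A. Giacomini. The Saint-Venant inequality for the Laplace operator with Robin boundary conditions. \emph{Milan J. Math.} {\bf 83} (2015) 327--343.

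\bibitem{ANT} A. Alvino, C. Nitsch and C. Trombetti. A Talenti comparison result for solutions to elliptic problems with Robin boundary conditions. \emph{Comm. Pure Appl. Math.} {\bf 76} (2023) 585--603.

\bibitem{BNNT} D. Bucur, M. Nahon, C. Nitsch and C. Trombetti. Shape optimization of a thermal insulation problem. arXiv:2112.07300.

\bibitem{GM} D. S. Grebenkov and R. Maurette. Reactive capacitance of flat patches of arbitrary shape. arXiv:2510.25288.

\bibitem{Cavallina} L. Cavallina. Locally optimal configurations for the two-phase torsion problem in the ball. arXiv:1701.07939.

\bibitem{CV} E. Cristoforoni and F. Villone. Symmetry-breaking and local stability of a two-phase eigenvalue problem in optimal insulation. arXiv:2607.07218.

\bibitem{PW60} L. E. Payne and H. F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.} {\bf 5} (1960) 286--292.

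\bibitem{GrM} M. Gromov and V. D. Milman. Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. \emph{Compositio Math.} {\bf 62} (1987) 263--282.

\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} {\bf 4} (1993) 359--412.

\bibitem{Klartag} B. Klartag. Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} {\bf 249} (2017); arXiv:1408.6322.

\bibitem{CM} F. Cavalletti and A. Mondino. Sharp and rigid isoperimetric inequalities in metric-measure spaces with lower Ricci curvature bounds. \emph{Invent. Math.} {\bf 208} (2017) 803--849.

\bibitem{CMa} F. Cavalletti and D. Manini. Rigidities of isoperimetric inequality under nonnegative Ricci curvature. arXiv:2207.03423.

\bibitem{PW61} L. E. Payne and H. F. Weinberger. Some isoperimetric inequalities for membrane frequencies and torsional rigidity. \emph{J. Math. Anal. Appl.} {\bf 2} (1961) 210--216.

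\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer (2009).

\bibitem{Federer} H. Federer. \emph{Geometric Measure Theory}. Springer (1969).

\end{thebibliography}

\end{document}
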